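# Static or Dynamic? Large Factor Models without Independent Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didisheim, Ke, Kelly, and Malamud (2024) derive the limiting out-of-sample mean, variance, Sharpe ratio, and pricing error of a ridge stochastic discount factor. Their argument requires i.i.d. factor returns. We prove a finite-sample theorem for dependent returns that contains theirs. Conditional moments may move in a $J$-dimensional space with arbitrary memory and arbitrary feedback from past returns. They may also have fluctuations of any dimension that fade within $\ell$ periods. Each of the $T$ training dates then carries its own implicit shrinkage. Portfolio returns need only $2+\epsilon$ conditional moments. For well-diversified sub-Gaussian returns and a fixed penalty, the error is of order $\sqrt{J\ell/T}$, which is optimal when either $J$ or $\ell$ is bounded. The theorem also covers strong factors, unbounded volatility, and vanishing penalties.

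## 1 Introduction

Didisheim, Ke, Kelly, and Malamud (2024; DKKM henceforth) argue that asset prices are best described by models with more factors, $P$, than training observations, $T$. Their Theorem 3 explains how such a model behaves out of sample. A stochastic discount factor (SDF) estimated with ridge penalty $z$ earns the return of a population SDF with a larger penalty $Z^*$, the "implicit shrinkage." It also bears an extra variance, the "complexity risk."

The proof of that theorem treats factor returns as independent and identically distributed. In practice, volatility clusters and reacts to past returns, risk premia move, and the characteristics that define factors are persistent. In this paper, we determine the behavior of the ridge SDF under such dynamics.

### 1.1 Theoretical Findings

Our main result, Theorem 2, replaces the single number $Z^*$ with one number $Z_t^*$ for each training date. The estimated SDF behaves like a population portfolio that gives date $t$ the weight $1/Z_t^*$. The result holds along the realized path of conditional moments, and it needs no stationarity, ergodicity, or mixing.

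Two quantities control its accuracy. The first is the dimension $J$ of the long-lived part of the conditional moments. The second is the lifetime $\ell$ of the remaining part, whose dimension is unrestricted. Proposition 3 shows that some restriction on each is necessary.

The theorem is non-asymptotic. It restricts $P$ only through an effective dimension, and it allows factors of unlimited strength. When enough variance lies outside the leading $T$ principal components, it holds uniformly as $z\downarrow0$. This is the regime in which DKKM report their best empirical results.

Dynamics can change the answer. The DKKM formulas survive when characteristics are persistent or when each factor has its own volatility process. They fail under common volatility shocks. A ridgeless model then behaves as if its training variance were the harmonic mean of the conditional variances, and this can reverse the ranking of light and heavy shrinkage.

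### 1.2 Literature Review

For i.i.d. data, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give dimension-free risk formulas for ridge regression. Their errors are relative, whereas ours are additive. Stark and Dörnemann (2026) obtain $T^{-1/2}$ rates for independent observations under four moments. For portfolios, see El Karoui (2010), who treats elliptical returns, and Lu et al. (2024). Our fixed-point system is the one known for independent observations with different, deterministic covariances (Wagner et al., 2012; Louart, 2026).

Atanasov et al. (2024) and Lahiry and Tieplova (2026) study ridge regression under Gaussian linear dependence, which is complementary to our setting. Limiting eigenvalue distributions under martingale or volatility dynamics appear in Zheng and Li (2011), Merlevède et al. (2013), and Ding and Zheng (2022). These papers do not give the out-of-sample behavior of an estimator when conditional means and covariances respond to the training data.

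Our proof builds on the martingale interpolation of Cheng and Montanari (2024), which exchanges population terms for sample terms one observation at a time. Under feedback, the correct starting point of that interpolation depends on the future. We therefore run it from all starting points at once and use holomorphy to select the right one afterwards. We also borrow the PAC-Bayesian approach to least eigenvalues (Oliveira, 2016), the weak concentration condition of Yaskov (2016), and the split into strong and weak directions of Tsigler and Bartlett (2023). Obtaining second moments by differentiating a perturbation is a standard device, used for example by Louart (2026).

Section 2 sets up the model, Section 3 states the main theorem, Section 4 illustrates it, and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_1$ for the Euclidean, operator, and trace norms. Eigenvalues $\operatorname{eig}_i$ are in decreasing order. A prime denotes transposition without conjugation.

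### 2.1 Factors and Conditioning Information

Factor returns $F_t\in\mathbb R^P$ are adapted to a filtration $(\mathcal F_t)$, and $E_t=E[\cdot|\mathcal F_t]$. Conditional moments are those of regular conditional distributions. The factors need not span the true SDF, so misspecified models require no separate treatment.

**Assumption 1** *There are an integer $1\le\ell\le T$ and information sets $\mathcal F_{t-\ell}\subset\mathcal H_t\subset\mathcal F_{t-1}$. A mean forecast $\mu_t$, a covariance forecast $\Sigma_t\succeq0$, and a scale $s_t\ge1$ are $\mathcal H_t$-measurable. For deterministic linear spaces $\mathcal M$ of vectors and $\mathcal B$ of symmetric matrices,*
$$\mu_t\in\mathcal M,\qquad B_t:=\Sigma_t+\mu_t\mu_t'\in\mathcal B\qquad\text{for all }t\ge1 .$$
*We set $J=1+\dim\mathcal M+\dim\mathcal B$.*

Nothing is assumed about how the forecasts move within these spaces. For instance, $m$ regimes give $J\le1+2m$ under any switching rule.

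To allow for strong factors, fix a deterministic matrix $\Omega\succeq I$ and let $k=\operatorname{rank}(\Omega-I)$. Without strong factors, take $\Omega=I$. Define $x_t=\Omega^{-1/2}F_t/s_t$, and let $\tilde\mu_t,\tilde\Sigma_t,\tilde B_t$ be the forecasts rescaled in the same way. Put
$$e_t(A)=\min\{1,\ |x_t'Ax_t-\operatorname{tr}(A\tilde B_t)|/T\}.$$

**Assumption 2** *There are $K\ge1$, $p\in(2,4]$, $r\ge2$, and $\delta\in[0,1]$ such that, almost surely, for all $t\ge1$, all unit vectors $v$, and all real matrices with $\|A\|\le1$:*

*(a) $E_{t-1}|v'x_t|^p\le K^{p/2}$, $\ E_{t-1}|x_t|^p\le(KT)^{p/2}$, $\ \|\tilde B_t\|\le K$, and $\operatorname{tr}\tilde B_t\le KT$;*

*(b) $|E[x_t|\mathcal H_t]-\tilde\mu_t|\le\delta$, $\ \|E[x_tx_t'|\mathcal H_t]-\tilde B_t\|\le\delta$, and $E[e_t(A)^r|\mathcal H_t]\le\delta^r$;*

*(c) $\Omega^{-1}+\tilde\Sigma_t\succeq I/K$ and $\Omega^{-1}+E_{t-1}[x_tx_t']\succeq I/K$.*

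Part (a) bounds tails and the effective dimension. Part (b) says that the forecasts are accurate and that quadratic forms obey a weak law of large numbers. Part (c) says that strong factors stay strong, and it is automatic when $\Omega=I$.

**Assumption 3** *There are $L\ge1$ and an integer $0\le n\le T$ such that $0<z\le L$ and the following holds. Call a training date light if $z/s_t^2<1/L$. At every light date,*
$$\sum_{i>\max(n,k)}\operatorname{eig}_i(\tilde\Sigma_t)\ge T/L .$$

Let $\mathcal N$ be the event that at most $n$ training dates are light. With a fixed penalty and bounded scale, no date is light for large $L$, and we take $n=0$. With $n=T$, the event $\mathcal N$ is certain, $z$ may be arbitrarily small, and $s_t$ may be arbitrarily large.

### 2.2 Four Economies

Appendix G verifies the claims in these examples.

**Example 1 (DKKM).** Here $R_t=S_{t-1}\tilde F_t+\varepsilon_t$ and $S_t=\Sigma_N^{1/2}X_t\Psi^{1/2}$. The vector $F_t$ collects $P$ of the $P^*=O(T)$ coordinates of $S_{t-1}'R_t$. The entries of $X_t$ are independent and standardized, with bounded sixth moments. Also, $\operatorname{tr}\Sigma_N=1$, $\operatorname{tr}\Sigma_N^2\to0$, and $\|\Psi\|$ and $E|\tilde F_t|^4$ are bounded, with $\Psi\succ0$.

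As in DKKM's proofs, $X$, $\tilde F$, and $\varepsilon$ are mutually independent and i.i.d. over time, and $\varepsilon_t$ has i.i.d. standardized coordinates with bounded fourth moments. For fixed $z$, our assumptions hold with $\ell=1$, $J\le3$, $p=3$, $n=0$, and $\delta\to0$.

**Example 2 (Persistent characteristics).** In Example 1, require only that $X_{t-1}$ be independent of the history up to $t-\ell$. Let its entries be bounded and let $\|\Sigma_N\|=O(1/T)$. After a modification on an event of exponentially small probability, the assumptions hold with this $\ell$ and the other parameters as in Example 1.

**Example 3 (Common volatility).** Let $F_t=\mu+\sigma_t\Psi^{1/2}\epsilon_t$, where $\sigma_t\ge1$ is any $\mathcal F_{t-1}$-measurable variable. Given $\mathcal F_{t-1}$, the coordinates of $\epsilon_t$ are independent and standardized, with bounded sixth moments. Take $s_t=\sigma_t$, and obtain $\Omega$ from $\Psi$ by raising all eigenvalues below one to one. Suppose that
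$$\mu'\Omega^{-1}\mu=O(1),\qquad\sum_i\min\{\operatorname{eig}_i(\Psi),1\}=O(T).$$
Then Assumptions 1 and 2 hold with $\ell=1$, $J\le4$, $p=4$, $r=3$, and $\delta=O(T^{-1/2})$.

**Example 4 (Factor-specific GARCH).** Let $F_t=\mu+\Psi^{1/2}(\sigma_{i,t}\epsilon_{i,t})_{i\le P}$ with i.i.d. standard normal shocks and bounded $|\mu|$, $\|\Psi\|$, and $P/T$. Let the variances be the stationary solution of
$$\sigma_{i,t+1}^2=\min\{\sigma_{\max}^2,\ \omega+(a\epsilon_{i,t}^2+b)\sigma_{i,t}^2\},\qquad \omega,a,b>0,\quad a+b<1 .$$
There are $P$ separate feedback loops. Yet Assumptions 1 and 2 hold with constant forecasts, $J\le3$, $\ell=O(\log T)$, $p=4$, and $\delta=O(T^{-1/2})$.

### 2.3 Feasible and Infeasible SDF Portfolios

The ridge estimator and its out-of-sample return are
$$\hat\lambda=\Big(zI+\frac1T\sum_{t=1}^TF_tF_t'\Big)^{-1}\frac1T\sum_{t=1}^TF_t,\qquad\hat R_\tau=\hat\lambda'F_\tau .$$
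Let $\hat E_{OS}$ average over the $T_{OS}$ dates after $T$. The out-of-sample Hansen–Jagannathan distance is
$$\mathcal D=\hat E_{OS}[(1-\hat R)F]'\,\hat E_{OS}[FF']^+\,\hat E_{OS}[(1-\hat R)F].$$
We also need $\rho=\min_\lambda\hat E_{OS}[(1-\lambda'F)^2]$. It is observable, does not involve $\hat\lambda$, and vanishes when the test returns are linearly independent.

Define the implicit shrinkages $Z_1^*,\dots,Z_T^*$ by
$$Z_t^*=z+\frac1T\operatorname{tr}(\Sigma_tQ^*),\qquad Q^*=\Big(I+\frac1T\sum_{j=1}^T\frac{\Sigma_j}{Z_j^*}\Big)^{-1}.\tag{1}$$
The infeasible portfolio is
$$\lambda^*=\Big(I+\frac1T\sum_{t=1}^T\frac{B_t}{Z_t^*}\Big)^{-1}\frac1T\sum_{t=1}^T\frac{\mu_t}{Z_t^*}.\tag{2}$$
For a symmetric matrix $B$, let $G_t(B)$ solve the linear system
$$G_t=\frac1{TZ_t^{*2}}\operatorname{tr}\Big[\Sigma_tQ^*\Big(B+\frac1T\sum_{j=1}^TG_j\Sigma_j\Big)Q^*\Big].\tag{3}$$
The complexity risk is
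$$\mathcal C(B)=\frac1T\sum_{t=1}^TG_t(B)\big[(1-\mu_t'\lambda^*)^2+\lambda^{*\prime}\Sigma_t\lambda^*\big].\tag{4}$$

**Proposition 1** *On every path, (1) has a unique positive solution and (3) has a unique solution. If $B\succeq0$, then $G_t(B)\ge0$.*

## 3 The Behavior of Large Factor Models in Dynamic Markets

The predicted mean and variance at a test date $\tau$ are
$$\mathcal E_\tau^*=\mu_\tau'\lambda^*,\qquad\mathcal V_\tau^*=\lambda^{*\prime}\Sigma_\tau\lambda^*+\mathcal C(\Sigma_\tau).$$
The error terms are
$$\alpha=1-\frac2p,\qquad\eta=\Big(\delta^2+\frac\ell T\Big)^\alpha,\qquad\pi=\begin{cases}0,&n=0,\\ T\delta^r+T(\ell/T)^{p/2},&n\ge1.\end{cases}$$
Constants $C$ depend only on $K,L,p,r$, and $C_J$ may also depend on $J$.

**Theorem 2** *There is $\epsilon_0=\epsilon_0(K,p)>0$ with the following property. Under Assumptions 1–3 with $k\le\epsilon_0T$, there is a random variable $\Delta\in[0,\infty]$ with*
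$$E[1_{\mathcal N}\min(1,\Delta)]\le\gamma:=C_J\,\eta+C\pi$$
*such that the following statements hold, the first three simultaneously for all $\tau\ge T+\ell$.*

*i. $\big|E[\hat R_\tau|\mathcal H_\tau]-\mathcal E_\tau^*\big|\le s_\tau\Delta$.*

*ii. $\big|\operatorname{Var}[\hat R_\tau|\mathcal H_\tau]-\mathcal V_\tau^*\big|\le s_\tau^2\Delta$.*

*iii. If $v:=\mathcal V_\tau^*/s_\tau^2>2\Delta$, the conditional Sharpe ratio of $\hat R_\tau$ differs from $\mathcal S_\tau^*=\mathcal E_\tau^*/\sqrt{\mathcal V_\tau^*}$ by at most $\Delta\big(\sqrt{2/v}+|\mathcal S_\tau^*|/v\big)$.*

*iv. If $s_\tau\le L$ at all test dates, then*
$$\mathcal D=\hat E_{OS}\big[(1-\mathcal E_\tau^*)^2+\mathcal V_\tau^*\big]-\rho+\Delta',\qquad E[1_{\mathcal N}\min(1,|\Delta'|)]\le C\gamma+C(\ell/T_{OS})^\alpha .$$

*If, in addition, $p=4$ and $E_{t-1}\exp((v'x_t)^2/K)\le2$ for all unit vectors $v$, then one may take*
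$$\gamma=C\big(\delta+\sqrt{J\ell/T}+\pi\big).\tag{5}$$

For fixed $z$, the error vanishes in Example 2 whenever $\ell=o(T)$, and it is $O(\sqrt{\log T/T})$ in Example 4. In Example 3, suppose that $k\le\epsilon_0T$ and $\sum_{i>T}\operatorname{eig}_i(\Psi)\ge T/L$. The error is then $O(T^{-1/2})$ uniformly over all $z\in(0,L]$ and all volatility processes, including explosive ones.

### 3.1 Expected Return

By (1), a date is shrunk more when its covariance is large in directions that the rest of the sample does not pin down. By (2), that date then receives less weight. The estimator is computed with equal weights, yet it acts as if it had discounted its noisiest observations.

### 3.2 Variance

Each training date contributes to the complexity risk (4). Its contribution is the forecast second moment of the infeasible SDF at that date, multiplied by $G_t$. The multiplier measures how much estimation noise from date $t$ reaches the risks present at the test date.

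### 3.3 Limits of the Approximation

No formula based on the forecasts can improve the dependence of (5) on $J$ alone or on $\ell$ alone.

**Proposition 3** *Let $3\le J\le T$ and $1\le\ell\le T$. Consider the economies that satisfy the conditions for (5) with absolute constants, $n=0$, $\delta\le CT^{-1/2}$, and dimension and lag at most $J$ and $\ell$. For every measurable function $\phi$ of the forecast path, one of these economies has an admissible test date $\tau$ with*
$$E\min\big\{1,\ |E[\hat R_\tau|\mathcal H_\tau]-\phi|\big\}\ge\kappa\sqrt{\max(J,\ell)/T},$$
*where $\kappa>0$ is an absolute constant.*

## 4 Illustrating the Theory

### 4.1 Calibration 1: Constant Forecasts

Let $\mu_t=\mu$, $\Sigma_t=\Sigma$, and $B_t=B$. Following DKKM, put $\lambda(z)=(zI+B)^{-1}\mu$ and
$$\mathcal E(z)=\mu'\lambda(z),\qquad\mathcal V(z)=\lambda(z)'\Sigma\lambda(z),\qquad\mathcal R(z)=(1-\mathcal E(z))^2+\mathcal V(z).$$

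**Corollary 4** *With constant forecasts, every $Z_t^*$ equals the solution of $Z^*=z+Z^*\operatorname{tr}[\Sigma(Z^*I+\Sigma)^{-1}]/T$. With $G=dZ^*/dz-1$,*
$$\mathcal E_\tau^*=\mathcal E(Z^*),\qquad\mathcal V_\tau^*=\mathcal V(Z^*)+G\,\mathcal R(Z^*),\qquad(1-\mathcal E_\tau^*)^2+\mathcal V_\tau^*=(1+G)\mathcal R(Z^*).$$
*In Example 1, let $P/T\to c$ and $P/T_{OS}\to c_{OS}$, both in $(0,\infty)$. Then the errors in parts i, ii, and iv vanish in $L^1$, and so does*
$$\rho-(1-\mathcal E(0))\max(1-c_{OS},0).$$

This recovers Theorem 3 of DKKM. In the last term, $\mathcal E(0)$ refers to the $P$ test assets, so it is $\mathcal E(0;q)$ in their notation. The same mean, variance, and Sharpe ratio formulas now also hold in Examples 2 and 4.

### 4.2 Calibration 2: Common Volatility

Let $\mu_t=\mu\ne0$ and $\Sigma_t=\sigma_t^2\Psi$, with $\sigma_t>0$ and $\Psi\ne0$. Bars denote training averages. Put
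$$a=\overline{\sigma^2/Z^*},\qquad b=\overline{1/Z^*},\qquad h=\operatorname{tr}[(\Psi Q^*)^2]/T,\qquad d=h\,\overline{\sigma^4/Z^{*2}},$$
so that $Q^*=(I+a\Psi)^{-1}$.

**Proposition 5** *With $A=b\,\mu'Q^*\mu$,*
$$\mathcal E^*=\frac A{1+A},\qquad\mathcal V_\tau^*=\frac{\sigma_\tau^2}{1-d}\Big[\lambda^{*\prime}\Psi\lambda^*+h\,\overline{\sigma^2/Z^{*2}}\,(1-\mathcal E^*)^2\Big].\tag{6}$$

*(a) The mean $\mathcal E^*$ is at least its value under the constant training variance $\overline{\sigma^2}$. Equality holds only if $\sigma_1=\dots=\sigma_T$.*

*(b) Suppose that $\operatorname{rank}\Psi>T$. As $z\downarrow0$, both quantities in (6) have the same limits as under the constant training variance $\sigma_H^2=1/\overline{\sigma^{-2}}$.*

For $\Psi=I$ and $c=P/T>1$, formula (6) gives
$$\lim_{z\downarrow0}\sigma_\tau^2\mathcal S_\tau^{*2}=\frac{(1-1/c)|\mu|^4}{|\mu|^2+c\,\sigma_H^2},\qquad\lim_{z\to\infty}\sigma_\tau^2\mathcal S_\tau^{*2}=\frac{|\mu|^4}{|\mu|^2+c\,\overline{\sigma^2}} .$$
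Under constant volatility, heavy shrinkage wins. Under any non-constant volatility path, the ridgeless model wins once $c$ is large enough.

For example, let $|\mu|=1$ and $c=10$, and let the variance equal 1 and 4 equally often. The two limits are $0.9/17$ and $1/26$. The ridgeless Sharpe ratio is 17% above that of heavy shrinkage. It is 24% above the ridgeless value that the DKKM formula gives at the average variance.

## 5 Conclusion

Implicit shrinkage and complexity risk do not rest on independence. In a dynamic market they become date-specific, and large models implicitly discount volatile periods. This is one possible reason for the empirical success of light shrinkage, although we have not tested it.

Several questions remain. We do not know whether the product $J\ell$ in (5) is optimal when both terms grow. Our bounds do not cover a vanishing penalty at $P\approx T$. Assumption 2(a) also excludes autoregressive and scalar BEKK dynamics with fixed coefficients, because they create a conditional second moment of order $P$ in a random direction. Ding and Zheng (2022) show that even the sample spectrum changes in the BEKK case.

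## References

Atanasov, A., J. A. Zavatone-Veth, and C. Pehlevan, "Risk and cross validation in ridge regression with correlated samples," arXiv:2408.04607, 2024.

Bai, Z. and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

Cheng, C. and A. Montanari, "Dimension free ridge regression," *Annals of Statistics*, 2024.

Didisheim, A., S. Ke, B. T. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, 2024.

Ding, Y. and X. Zheng, "High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation," arXiv:2211.10203, 2022.

El Karoui, N., "High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation," *Annals of Statistics*, 2010.

Lahiry, S. and D. Tieplova, "Inference in high-dimensional time series regression models," arXiv:2611.39476, 2026.

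Louart, C., "Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control," arXiv:2109.02644, revised 2026.

Lu, Y., Y. Yang, and T. Zhang, "Double descent in portfolio optimization: dance between theoretical Sharpe ratio and estimation accuracy," arXiv:2411.18830, 2024.

Merlevède, F., C. Peligrad, and M. Peligrad, "On the universality of spectral limit for random matrices with martingale differences entries," arXiv:1306.2048, 2013.

Misiakiewicz, T. and B. Saeed, "A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator," arXiv preprint, 2024.

Oliveira, R. I., "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, 2016.

Stark, T. and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

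Tsigler, A. and P. L. Bartlett, "Benign overfitting in ridge regression," *Journal of Machine Learning Research*, 2023.

Wagner, S., R. Couillet, M. Debbah, and D. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Transactions on Information Theory*, 2012.

Yaskov, P., "Necessary and sufficient conditions for the Marchenko–Pastur theorem," *Electronic Communications in Probability*, 2016.

Yates, R. D., "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, 1995.

Zheng, X. and Y. Li, "On the estimation of integrated covariance matrices of high dimensional diffusion processes," *Annals of Statistics*, 2011.

# Appendix

## A Road Map

- Section B collects general tools.
- Section C proves Proposition 1 and bounds the infeasible portfolio.
- Section D constructs a likely event on which the training sample is well behaved.
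- Section E analyzes the interpolation from a fixed starting point.
- Section F selects the starting point and proves Theorem 2.
- Section G verifies the examples.
- Section H proves Proposition 3, Corollary 4, and Proposition 5.

In Sections B–F, the positive constants $C$ and $\kappa$, and those implicit in $O(\cdot)$, depend only on $K,L,p,r$.

## B Auxiliary Results

Call an adapted complex sequence $(a_t)_{t\le T}$ *negligible* if, almost surely,
$$E_{t-1}|a_t|^{p/2}\le C,\qquad|E_{t-\ell}\,a_t|\le C\eta .$$
In the sub-Gaussian case we also require $E_{t-1}e^{|a_t|/C}\le2$. Put $\|a\|_*=\max_{t\le T}|T^{-1}\sum_{j\le t}a_j|$.

**Lemma 1** *For $m$ negligible sequences, $E\max_i\|a^{(i)}\|_*\le Cm\eta$. In the sub-Gaussian case, the bound can be replaced by*
$$C\big(\eta+\sqrt{\ell\log(2m)/T}+\ell\log(2m)/T\big).$$

**Proof.** Subtracting $E_{t-\ell}a_t$ costs $C\eta$. The dates in each residue class modulo $\ell$ then give a martingale with at most $N=2T/\ell$ differences $d_j$. The Doob and von Bahr–Esseen inequalities give
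$$E\max_t\Big|\sum_{j\le t}d_j\Big|^{p/2}\le C\sum_jE|d_j|^{p/2}\le CN .$$
Summing over the classes and dividing by $T$ yields $C(\ell/T)^\alpha$ for each sequence.

In the sub-Gaussian case, the martingale Bernstein inequality gives
$$\Pr\Big(\max_t\Big|\sum_{j\le t}d_j\Big|>x\Big)\le4e^{-\kappa\min(x^2/N,\,x)}.$$
The expected maximum over $m$ sequences in one class is therefore at most $C(\sqrt{N\log(2m)}+\log(2m))$. Multiply by $\ell/T$. □

**Lemma 2** *Let $x_1,\dots,x_m$ be adapted, with $E_{t-1}|v'x_t|^p\le K^{p/2}$ for unit $v$ and $E_{t-1}|x_t|^2\le Km$. There is $\epsilon=\epsilon(K,p)>0$ such that the following holds for any fixed orthogonal projection $\Pi$ of corank at most $\epsilon^2m$. With probability at least $1-2e^{-\epsilon m}$, every unit $v$ with $|\Pi v|\le\epsilon$ and $\min_tE_{t-1}(v'x_t)^2\ge1/K$ satisfies $m^{-1}\sum_t(v'x_t)^2\ge\epsilon$.*

**Proof.** Let $\phi(x)=\min(|x|,M)$, where $K^{p/2}M^{2-p}=1/(2K)$. Since $x^2\le M\phi(x)+|x|^pM^{2-p}$, each such $v$ has $E_{t-1}\phi(v'x_t)\ge1/(2KM)$. Put
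$$\Sigma_0=\frac{I-\Pi}{\epsilon m}+\frac{\epsilon\Pi}m,\qquad h_t=\min\{M,(x_t'\Sigma_0x_t)^{1/2}\}.$$
Then $E_{t-1}h_t\le\sqrt{2K\epsilon}$. Because $e^y\le1+2y$ on $[0,1]$, Markov's inequality gives $m^{-1}\sum h_t\le2\sqrt{2K\epsilon}+M\epsilon$ with probability at least $1-e^{-\epsilon m}$.

Define
$$H(\theta)=\frac1M\sum_t\Big[\tfrac12E_{t-1}\phi(\theta'x_t)-\phi(\theta'x_t)\Big].$$
Because $e^{-y}\le1-y/2$ on $[0,1]$, we have $Ee^{H(\theta)}\le1$. Hence $\int e^H\,dN(0,\Sigma_0)\le e^{\epsilon m}$ with probability at least $1-e^{-\epsilon m}$.

The relative entropy of $N(v,\Sigma_0)$ with respect to $N(0,\Sigma_0)$ is $v'\Sigma_0^{-1}v/2\le\epsilon m$. The variational formula for relative entropy therefore gives $\int H\,dN(v,\Sigma_0)\le2\epsilon m$ for all such $v$ at once. Averaging $\phi(\theta'x_t)$ over $N(v,\Sigma_0)$ moves it at most $h_t$ away from $\phi(v'x_t)$. Thus
$$\frac1m\sum_t\phi(v'x_t)\ge\frac1{4KM}-3\sqrt{2K\epsilon}-3M\epsilon .$$
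For small $\epsilon$ the right side exceeds $\sqrt\epsilon$, and Cauchy–Schwarz finishes the proof. □

**Lemma 3** *Let $\mathbb B$ be a closed ball in a complex normed space of dimension $J$, and let $\frac12\mathbb B$ be the concentric ball of half the radius. There are sets $\mathcal T_i\subset\mathbb B$ with $|\mathcal T_i|\le(3i+6)^{4J}$ such that every $f$ holomorphic near $\mathbb B$ satisfies*
$$\sup_{\frac12\mathbb B}|f|\le\sum_{i\ge0}2^{-i}\max_{\mathcal T_i}|f| .$$

**Proof.** Scale the radius to 4. Let $r_i=4-2/(i+1)$, and let $m_i$ be the supremum of $|f|$ on the ball of radius $r_i$. By Cauchy's estimate, $f$ is Lipschitz on that ball with constant $m_{i+1}/(r_{i+1}-r_i)$. Take a net $\mathcal T_i$ of that ball with mesh $(r_{i+1}-r_i)/2$. The volume bound gives the stated size, and $m_i\le\max_{\mathcal T_i}|f|+m_{i+1}/2$. Iterate, noting that the $m_i$ are bounded. □

We also need some algebra. Let $\Lambda$ be a complex symmetric matrix of order $1+P$ whose lower right $P\times P$ block $\Lambda^\circ$ is invertible. Let $u(\Lambda)$ be the vector with first coordinate 1 for which the last $P$ coordinates of $\Lambda u$ vanish, and put $V(\Lambda)=u'\Lambda u$. If $\Lambda$ is real and $\Lambda^\circ\succ0$, these are the minimizer and the minimum of $u'\Lambda u$ over vectors with first coordinate 1.

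For two such matrices, the identity $\Lambda u=(V,0)$ gives
$$V_1-V_2=u_1'(\Lambda_1-\Lambda_2)u_2,\qquad|u_1-u_2|\le\|(\Lambda_1^\circ)^{-1}\|\,\|\Lambda_1-\Lambda_2\|\,|u_2| .\tag{7}$$
Suppose that $\Lambda_1=\Lambda_2+yy'/(Tz)$ with $y=(y_0,x)$. Put $Q=(\Lambda_2^\circ)^{-1}$ and $w=1/(z+x'Qx/T)$. The Sherman–Morrison formula gives
$$(\Lambda_1^\circ)^{-1}=Q-\frac wTQxx'Q,\qquad u_1=u_2-\frac wT(u_2'y)(0,Qx),\qquad V_1=V_2+\frac wT(u_2'y)^2 .\tag{8}$$
Finally, let $M=M_1+iM_2$ with $M_1,M_2$ real symmetric and $M_1\succeq\kappa I$. For real $x$,
$$\|M^{-1}\|\le1/\kappa,\qquad\operatorname{Re}x'M^{-1}x\ge\kappa|M^{-1}x|^2,\qquad\operatorname{Re}M^{-1}=(M_1+M_2M_1^{-1}M_2)^{-1}.\tag{9}$$

## C Properties of the Infeasible Portfolio

**Proof of Proposition 1.** Let $\Phi(Z)$ be the right side of (1). This map is continuous and coordinatewise nondecreasing. Its values lie in the box $\prod_t[z,z+\operatorname{tr}\Sigma_t/T]$, so it has a fixed point.

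Uniqueness follows as in Yates (1995). For $\theta>1$ we have $\Phi(\theta Z)<\theta\Phi(Z)$. If $Z$ and $\bar Z$ were fixed points with $\theta=\max_tZ_t/\bar Z_t>1$, then $Z\le\Phi(\theta\bar Z)<\theta\bar Z$, a contradiction.

We now rescale. **From here to the end of Section F, $\mu_t,\Sigma_t,B_t$ stand for $\tilde\mu_t,\tilde\Sigma_t,\tilde B_t$.** Put
$$D=\Omega^{-1},\qquad z_t=z/s_t^2,\qquad w_t^*=s_t^2/Z_t^*,\qquad g_t=s_t^2G_t,\qquad Q=\Omega^{1/2}Q^*\Omega^{1/2}.$$
With $B$ now standing for $\Omega^{-1/2}B\Omega^{-1/2}$, equations (1) and (3) become
$$\frac1{w_t^*}=z_t+\frac{\operatorname{tr}(\Sigma_tQ)}T,\qquad Q^{-1}=D+\frac1T\sum_jw_j^*\Sigma_j,$$
$$g_t=\frac{w_t^{*2}}T\operatorname{tr}\Big[\Sigma_tQ\Big(B+\frac1T\sum_jg_j\Sigma_j\Big)Q\Big].\tag{10}$$
In the unknowns $g_t/w_t^*$, system (10) has constant terms $w_t^*\operatorname{tr}(\Sigma_tQBQ)/T$. Its coefficient matrix has the nonnegative entries $w_t^*w_j^*\operatorname{tr}(\Sigma_tQ\Sigma_jQ)/T^2$. Row $t$ sums to
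$$1-w_t^*\big(z_t+\operatorname{tr}(\Sigma_tQDQ)/T\big)<1 .\tag{11}$$
The Neumann series therefore converges, which gives uniqueness and positivity. □

Let $\Pi$ be the orthogonal projection onto $\ker(\Omega-I)$. It has corank $k$, and $\Pi\preceq D\preceq I$.

**Lemma 4** *Let $k\le T/(4K^2)$. On $\mathcal N$,*
$$\kappa\le w_t^*\le C,\qquad\kappa I\preceq Q\preceq CI,\qquad|g_t(B)|\le C\min\{\|B\|,\|B\|_1/T\}.$$

**Proof.** Let $\underline w=\min(1,\min_tw_t^*)$. Assumption 2(c) gives $Q^{-1}\succeq\underline wI/K$, and also $Q^{-1}\succeq\Pi$. Averaging the two bounds gives $Q\preceq2\Pi+(2K/\underline w)(I-\Pi)$. Hence
$$1/w_t^*\le L+2K+2K^2k/(T\underline w)\le L+2K+1/(2\underline w).$$
It follows that $\underline w\ge\kappa$ and $Q\preceq CI$.

At a date that is not light, $w_t^*\le L$. Write $Q^{-1}=H+A$, where $A$ collects the terms from light dates, so that $0\prec H\preceq(1+LK)I$. The matrix $U=H^{1/2}QH^{1/2}$ satisfies $0\preceq U\preceq I$. Also $\operatorname{tr}(I-U)=\operatorname{tr}(AQ)\le n$, because $w_t^*\operatorname{tr}(\Sigma_tQ)/T\le1$. At a light date, Ky Fan's maximum principle and Assumption 3 give
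$$\operatorname{tr}(\Sigma_tQ)=\operatorname{tr}(H^{-1/2}\Sigma_tH^{-1/2}U)\ge\sum_{i>n}\operatorname{eig}_i(H^{-1/2}\Sigma_tH^{-1/2})\ge\kappa T .$$
So $w_t^*\le C$ at all dates, and $Q\succeq\kappa I$.

The matrix $Q\Pi Q$ has $P-k$ eigenvalues of size at least $\kappa$. At a light date we therefore have $\operatorname{tr}(\Sigma_tQDQ)\ge\kappa\sum_{i>k}\operatorname{eig}_i(\Sigma_t)\ge\kappa T$. At other dates, $z_t\ge1/L$. All row sums in (11) are thus at most $1-\kappa$. The constant terms are at most $C\min\{\|B\|,\|B\|_1/T\}$ in absolute value, and the bound on $g_t$ follows. □

Put $y_t=(1/s_t,x_t)$ and
$$\Gamma_t=\begin{pmatrix}s_t^{-2}&\mu_t'/s_t\\ \mu_t/s_t&B_t\end{pmatrix},\qquad Y_t=\frac1T\sum_{j=1}^t\frac{y_jy_j'}{z_j},\qquad\Theta^*=\frac1T\sum_{t=1}^Tw_t^*\Gamma_t,\qquad\bar D=\operatorname{diag}(0,D).$$
Then $\|\Gamma_t\|\le C$ and $\|E[y_ty_t'|\mathcal H_t]-\Gamma_t\|\le2\delta$. Direct substitution shows that
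$$\hat u:=u(\bar D+Y_T)=(1,-\Omega^{1/2}\hat\lambda),\qquad u^*:=u(\bar D+\Theta^*)=(1,-\Omega^{1/2}\lambda^*).$$
In the new units, the complexity risk is $\mathcal C(B)=T^{-1}\sum_tg_t(B)\,u^{*\prime}\Gamma_tu^*$.

## D Bounds for the Training Sample

Call an $\mathcal F_{t-1}$-measurable complex matrix $A$ *slow* if $A=\bar A+A_1+A_2$, where $\bar A$ is $\mathcal F_{t-\ell}$-measurable and
$$\|\bar A\|\le C,\qquad\|A_1\|\le C\ell/T,\qquad\|A_2\|_1\le C\ell .$$
Assumption 2(a) and a singular value decomposition of $A_2$ give $E_{t-1}e_t(A_1+A_2)^{p/2}\le C(\ell/T)^{p/2}$. Assumption 2(b) applies to the real and imaginary parts of $\bar A$. Since $e_t$ is subadditive and at most one, every slow $A$ satisfies, for $x\in(0,1]$,
$$E_{t-\ell}\,e_t(A)^2\le C\Big(\delta^2+\frac\ell T\Big),\qquad\Pr(e_t(A)\ge x)\le Cx^{-r}\big(\delta^r+(\ell/T)^{p/2}\big).\tag{12}$$

We use an auxiliary ridge problem. Let $W_t=(I+Y_t^\circ)^{-1}$, with $W_t=I$ for $t\le0$. Let $u_t^\dagger$ and $V_t^\dagger$ be the vector and value attached to $\operatorname{diag}(0,I)+Y_t$. The matrix $W_{t-1}$ is slow, because $W_{t-\ell}-W_{t-1}$ has norm at most one and rank below $\ell$. Define
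$$\mathcal A_t=\{z_t+x_t'W_{t-1}x_t/T\ge\kappa_1\}.$$

**Lemma 5** *Let $k\le\epsilon_0T$ with $\epsilon_0(K,p)$ small enough. For suitable constants $\kappa_1\le1$ and $C_1$, there is an $\mathcal F_T$-measurable event $\mathcal G\subset\mathcal N$ with $\Pr(\mathcal N\setminus\mathcal G)\le C(T^{-\alpha}+\pi)$ on which, for all $t\le T$:*

1. *$z_t+\operatorname{tr}(B_tW_{t-1})/T\ge2\kappa_1$;*
2. *$\mathcal A_t$ occurs;*
3. *$|u_t^\dagger|\le C_1$;*
4. *$D+Y^\circ_{\lceil T/2\rceil}\succeq\kappa I$.*

**Proof.** (1) By the moment inequality used in Lemma 1, $T^{-2}\sum_t|x_t|^2\le K+1$ except with probability $CT^{-\alpha}$. On that event and $\mathcal N$, split $Y_T^\circ=H+A$, where $A$ collects the light dates. Then $\operatorname{rank}A\le n$ and $\operatorname{tr}H\le L(K+1)T$.

Let $M=2KL^2(K+1)$. Intersect $\ker A$ with the span of the eigenvectors of $H$ whose eigenvalues are at most $M$, and let $\Pi_0$ project onto this subspace. Its corank is at most $n+T/(2KL)$. Restricting the maximum in
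$$x'W_Tx=\max_v\,[2v'x-v'(I+Y_T^\circ)v]$$
to the subspace gives $W_{t-1}\succeq W_T\succeq\Pi_0/(1+M)$. At a light date, Assumption 3 and $\|\Sigma_t\|\le K$ give $\operatorname{tr}(B_t\Pi_0)\ge T/(2L)$. At other dates, $z_t\ge1/L$.

(2) If $n=0$, then $z_t\ge1/L\ge\kappa_1$ on $\mathcal N$. Otherwise, given (1), failure of $\mathcal A_t$ forces $e_t(W_{t-1})\ge\kappa_1$. By (12) and a union bound, this happens at some date with probability at most $C\pi$.

(3) We have $V_0^\dagger=0$ and $|u_t^\dagger|^2\le1+V_t^\dagger$, and $V_t^\dagger$ is nondecreasing. Given (2), formula (8) yields
$$\log(1+V_T^\dagger)\le\frac1{\kappa_1T}\sum_t\frac{(u_{t-1}^{\dagger\prime}y_t)^2}{|u_{t-1}^\dagger|^2}.$$
The summands have bounded conditional moments of order $p/2$. Their average is therefore at most $C$, except with probability $CT^{-\alpha}$.

(4) Apply Lemma 2 with $m=\lceil T/2\rceil$ and $2K$ in place of $K$. Consider a unit vector with $v'Dv\le\min\{\epsilon^2,1/(2K)\}$. It has $|\Pi v|\le\epsilon$, and Assumption 2(c) gives $E_{t-1}(v'x_t)^2\ge1/(2K)$. Since $z_t\le L$, the lemma gives $v'Y_m^\circ v\ge\epsilon/(2L)$. For all other unit vectors, $v'Dv$ is already bounded below. □

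## E Interpolating between Forecasts and Data

Let $\mathcal X$ be the real space of symmetric matrices of order $1+P$ with an arbitrary corner entry, an off-diagonal block in $\Omega^{-1/2}\mathcal M$, and a lower block in $\tilde{\mathcal B}=\Omega^{-1/2}\mathcal B\Omega^{-1/2}$. It has dimension $J$ and contains every $\Gamma_t$. Give $\mathcal X+i\mathcal X$ the operator norm. For $\Theta$ in this space, define
$$Q_0=(D+\Theta^\circ)^{-1},\qquad w_t=\frac1{z_t+\operatorname{tr}(B_tQ_0)/T},\qquad\Theta_t=\Theta-\frac1T\sum_{j=1}^tw_j\Gamma_j,$$
$$\Lambda_t^-=\bar D+\Theta_t+Y_{t-1},\qquad\Lambda_t=\bar D+\Theta_t+Y_t .$$
Step $t$ first removes a weighted forecast and then adds an observation. Write $Q_t,u_t,V_t$ for the inverse lower block, vector, and value of $\Lambda_t$, and $Q_t^-,u_t^-,V_t^-$ for those of $\Lambda_t^-$. Negative indices refer to index 0.

Fix constants $C_2$ and $\kappa_2$, to be chosen in Section F. Let $\mathbb B$ be a deterministic closed ball on which $\|\Theta\|\le C_2$ and $\operatorname{Re}(D+\Theta^\circ)\succeq\kappa_2I$. Consider the following conditions at date $t$:

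- (R1) $|z_t+\operatorname{tr}(B_tQ_0)/T|\ge\kappa_2$ throughout $\mathbb B$;
- (R2) $\operatorname{Re}(\Lambda_t^-)^\circ\succeq\kappa_2I$ throughout $\mathbb B$;
- (R3) $z_t+\operatorname{tr}(B_tW_{t-1})/T\ge2\kappa_1$, $\ |u_{t-1}^\dagger|\le C_1$, and $\mathcal A_j$ occurs for all $j<t$.

Let $I_t$ indicate that they hold at all dates $1,\dots,t$, with $I_t=1$ for $t\le0$. This indicator is $\mathcal F_{t-1}$-measurable and does not depend on $\Theta$. Hence
$$f_{\mathbb B}(\Theta)=\sum_{t=1}^TI_t1_{\mathcal A_t}(V_t-V_{t-1})$$
is holomorphic near $\mathbb B$ on every path.

**Lemma 6** *For each fixed $\Theta\in\mathbb B$, there are at most $5^J+5$ negligible sequences such that $|f_{\mathbb B}(\Theta)|\le C\eta+C\max_i\|a^{(i)}\|_*$.*

**Proof.** *Step 1: Bounds on $\{I_t=1\}$.* By (R1), (R2), and (9), the quantities $|w_t|$, $\|\Theta_t\|$, $\|Q_{t-1}\|$, and $\|Q_t^-\|$ are at most $C$. Both $\Lambda_{t-1}$ and $\Lambda_t^-$ are within $C$ of $\operatorname{diag}(0,I)+Y_{t-1}$. So (7) and (R3) give $|u_{t-1}|,|u_t^-|\le C$. It follows that
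$$Q_t^--Q_{t-1}=\frac{w_t}TQ_{t-1}B_tQ_t^-=O(1/T),\qquad|u_t^--u_{t-1}|\le C/T .\tag{13}$$

Put $\hat w_t=1_{\mathcal A_t}/(z_t+x_t'Q_t^-x_t/T)$. The last formula in (9) gives $\operatorname{Re}Q_t^-\succeq(Y_{t-1}^\circ+CI)^{-1}\succeq\kappa W_{t-1}$. Together with the middle formula, this yields
$$|\hat w_t|\le C,\qquad|\hat w_t|\,|Q_t^-x_t|^2/T\le C .\tag{14}$$

The difference $(\Lambda_t^-)^\circ-\Lambda_{t-\ell}^\circ$ is a matrix of norm $O(\ell/T)$ plus a matrix of rank below $\ell$. By the resolvent identity, so is $Q_t^--Q_{t-\ell}$. Its low-rank part has bounded norm because both inverses do. Thus $Q_t^-$ agrees on $\{I_t=1\}$ with a slow matrix whose lagged part is $I_{t-\ell+1}Q_{t-\ell}$. Likewise, $Q_t^-BQ_t^-$ agrees there with a slow matrix for each fixed $B$ with $\|B\|\le1$.

Put $\bar e_t=e_t(Q_t^-)+e_t(W_{t-1})$. By (12) and Jensen's inequality, the bounded sequences
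$$I_t\,e_t(Q_t^-BQ_t^-),\qquad I_t\,\bar e_t,\qquad I_t\,(E_{t-1}\bar e_t^2)^\alpha\tag{15}$$
are negligible.

*Step 2: Traces are nearly conserved.* For $B\in\tilde{\mathcal B}$, put
$$X_t(B)=\frac1T\sum_{j=1}^tI_j1_{\mathcal A_j}\operatorname{tr}[B(Q_j-Q_{j-1})],\qquad\chi_t=\sup_{B\in\tilde{\mathcal B},\,\|B\|\le1}|X_t(B)| .$$
On $\{I_t=1\}$ the sum $X_{t-1}$ telescopes, so (13) gives
$$z_t+\frac{x_t'Q_t^-x_t}T-\frac1{w_t}=\frac{x_t'Q_t^-x_t-\operatorname{tr}(B_tQ_t^-)}T+X_{t-1}(B_t)+O(1/T).$$
Also, (R3) gives $1_{\mathcal A_t^c}\le e_t(W_{t-1})/\kappa_1$. Since $w_t$ and $\hat w_t$ are bounded,
$$|\hat w_t-w_t|+1_{\mathcal A_t^c}\le C(\bar e_t+\chi_{t-1}+1/T).\tag{16}$$

Let $\|B\|\le1$ and $A=Q_t^-BQ_t^-$. By (8) and (13),
$$T\big(X_t(B)-X_{t-1}(B)\big)=I_t\Big[1_{\mathcal A_t}w_t\frac{\operatorname{tr}(AB_t)}T-\hat w_t\frac{x_t'Ax_t}T+O(1/T)\Big].$$
This is bounded by (14). By (16), its modulus is therefore at most $CI_t(e_t(A)+\bar e_t+\chi_{t-1}+1/T)$.

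Take a $\frac12$-net of the unit ball of $\tilde{\mathcal B}$ with at most $5^J$ points. Then $\chi_t$ is at most twice the maximum of $|X_t(B)|$ over the net. The discrete Gronwall inequality gives
$$\max_t\chi_t\le C/T+C\max\|a\|_*,\tag{17}$$
where the maximum runs over the sequences (15) with $B$ in the net.

*Step 3: The portfolio moves slowly.* Put $\zeta_j=I_j\hat w_j(u_j^{-\prime}y_j)Q_j^-x_j/T$. By (14), $E_{j-1}|\zeta_j|^2\le C/T$. For each complex unit vector $v$, Cauchy–Schwarz and Assumption 2(a) give $E_{j-1}|v'\zeta_j|\le C/T$. Hence $|E_{j-1}\zeta_j|\le C/T$.

By (8) and (13), on $\{I_t=1\}$,
$$|u_t^--u_{t-\ell}|\le\frac{C\ell}T+\Big|\sum_{\max(t-\ell,0)<j<t}\zeta_j\Big| .$$
Orthogonality of martingale differences bounds the $\mathcal F_{t-\ell}$-conditional mean of the right side by $C\sqrt{\ell/T}\le C\eta$. The bounded sequence $I_t|u_t^--u_{t-\ell}|$ is thus negligible.

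*Step 4: The value is nearly conserved.* By (7) and (8), $f_{\mathbb B}(\Theta)=T^{-1}\sum_td_t$, where
$$d_t=I_t\big[\hat w_t(u_t^{-\prime}y_t)^2-1_{\mathcal A_t}w_t\,u_{t-1}'\Gamma_tu_t^-\big].$$
Since $|d_t|\le CI_t(1+|u_t^{-\prime}y_t|^2)$, the sequence $d_t-E_{t-1}d_t$ is negligible.

Let $U_t=E_{t-1}[y_ty_t']-\Gamma_t$, which has bounded norm. Use (13), (16), and Hölder's inequality with exponents $p/2$ and $1/\alpha\ge2$. This gives
$$E_{t-1}d_t=I_tw_t\,u_t^{-\prime}U_tu_t^-+O\big(I_t(E_{t-1}\bar e_t^2)^\alpha+\chi_{t-1}+1/T\big).$$

Let $\bar I_t$ be $I_{t-\ell+1}$ times the indicator of (R1) at date $t$. It is $\mathcal H_t$-measurable and at least $I_t$, and $\sum_t(\bar I_t-I_t)\le\ell$. The leading term above equals
$$\bar I_tw_t\,u_{t-\ell}'U_tu_{t-\ell}+O\big(I_t|u_t^--u_{t-\ell}|+\bar I_t-I_t\big).$$
In the first expression, every factor other than $U_t$ is bounded and $\mathcal H_t$-measurable. Since $\|E[U_t|\mathcal H_t]\|\le2\delta$, that sequence is negligible. Summing over $t$ and using (17) proves the lemma. □

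## F Proof of Theorem 2

We may assume that $T$ exceeds any given constant, and for (5) that $J\ell\le T$. Otherwise the claims hold with $\Delta=\infty$.

*Step 1: Starting points near $\Theta^*$.* Work on $\mathcal G$. Lemma 4 gives $\|\Theta^*\|\le C_0$ for a constant $C_0$, and
$$Q_0(\Theta^*)^{-1}=Q^{-1}+\frac1T\sum_tw_t^*\mu_t\mu_t'\succeq\kappa I,\qquad\|Q_0(\Theta^*)-Q\|_1\le C .\tag{18}$$
Hence $w_t(\Theta^*)=w_t^*+O(1/T)$. If $\varrho$ is a small constant and $\|\Theta-\Theta^*\|\le5\varrho$, then $|w_t(\Theta)-w_t^*|\le C(\varrho+1/T)$. Consequently,
$$(\Lambda_t^-)^\circ=D+\frac1T\sum_{j>t}w_j^*B_j+Y_{t-1}^\circ+O(\varrho+1/T).$$
The leading matrix is at least $\kappa I$. For $t\le\lceil T/2\rceil$ this follows from Assumption 2(c) and $w_j^*\ge\kappa$. For later dates it follows from Lemma 5(4).

None of these constants involves $\varrho$, $\kappa_2$, or $C_2$. We can therefore fix $C_2=C_0+1$ and small constants $\varrho,\kappa_2$ so that (R1), (R2), and the two conditions on $\mathbb B$ hold whenever $\|\Theta-\Theta^*\|\le5\varrho$. Condition (R3) holds by Lemma 5.

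*Step 2: A bound for all starting points.* Take a deterministic $\varrho$-net of the ball of radius $C_0$ in $\mathcal X$, with at most $C^J$ points. Around each point take the complex ball of radius $4\varrho$. Keep the balls that meet the two conditions of Section E, and define
$$\Xi=\max_{\mathbb B}\ \sup_{\frac12\mathbb B}|f_{\mathbb B}| ,$$
with $\Xi=0$ if no ball is kept. Apply Lemma 3, and then Lemma 6 at each net point. Level $i$ involves at most $C^J(i+2)^{4J}$ negligible sequences. Summing the bounds of Lemma 1 with weights $2^{-i}$ gives
$$E\,\Xi\le C_J\eta\quad\text{in general},\qquad E\,\Xi\le C\big(\delta+\sqrt{J\ell/T}\big)\quad\text{in the sub-Gaussian case}.\tag{19}$$

On $\mathcal G$, choose a center within $\varrho$ of $\Theta^*$. By Step 1, its ball was kept and all its indicators equal one. So $f_{\mathbb B}=V_T-V_0$ on that ball. Cauchy's estimate then gives, for the value and the derivative in $\Theta$,
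$$|(V_T-V_0)(\Theta^*)|+\|\nabla(V_T-V_0)(\Theta^*)\|\le C\,\Xi .\tag{20}$$

*Step 3: Differentiation.* Stay on $\mathcal G$. At $\Theta^*$ we have $\Theta_T=O(1/T)$ and $u_0=u^*$. Lemma 5(3), Lemma 5(4), and (7) give $|\hat u|\le C$ and then $u_T=\hat u+O(1/T)$. In particular,
$$V(\bar D+Y_T)=V(\bar D+\Theta^*)+O(\Xi+1/T).\tag{21}$$

Let $\Gamma\in\mathcal X$ with $\|\Gamma\|\le C$. Differentiate at $\Theta^*$ in the direction
$$\dot\Theta=\Gamma+\frac1T\sum_tg_t(\Gamma^\circ)\Gamma_t,$$
which is bounded by Lemma 4. Then
$$\dot w_t=\frac{w_t^2}T\operatorname{tr}(B_tQ_0\dot\Theta^\circ Q_0)=g_t(\Gamma^\circ)+O(1/T).$$
The second equality is (10). Indeed, by (18) and $\|B_j-\Sigma_j\|_1\le K$, replacing $w_t,Q_0,B_j$ with $w_t^*,Q,\Sigma_j$ costs $O(1/T)$. It follows that $\dot\Theta_T=\Gamma+O(1/T)$.

By (7), the derivative of $V_T-V_0$ is $u_T'\dot\Theta_Tu_T-u_0'\dot\Theta u_0$. So (20) yields, simultaneously for all such $\Gamma$,
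$$\hat u'\Gamma\hat u=u^{*\prime}\Gamma u^*+\mathcal C(\Gamma^\circ)+O(\Xi+1/T).\tag{22}$$

*Step 4: Parts i–iii.* Set $\Delta=C(\Xi+\delta+1/T)$ on $\mathcal G$, and $\Delta=\infty$ elsewhere. Lemma 5 and (19) give the two bounds on $\Delta$.

Put $\hat\beta=\Omega^{1/2}\hat\lambda$. In (22), first take the matrix whose only nonzero blocks are $\mu_\tau$ and $\mu_\tau'$. Next take $\operatorname{diag}(0,B_\tau)$ and subtract the squared mean. Lemma 4 gives $\mathcal C(B_\tau)=\mathcal C(\Sigma_\tau)+O(1/T)$, so
$$\mu_\tau'\hat\beta=\mathcal E_\tau^*/s_\tau+O(\Xi+1/T),\qquad\hat\beta'\Sigma_\tau\hat\beta=\mathcal V_\tau^*/s_\tau^2+O(\Xi+1/T).$$
For $\tau\ge T+\ell$, the vector $\hat\beta$ is $\mathcal H_\tau$-measurable, and $\hat R_\tau=s_\tau\hat\beta'x_\tau$. By Assumption 2(b), the left sides are within $C\delta$ of the conditional mean and variance of $\hat\beta'x_\tau$. This proves i and ii.

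Part iii follows from two elementary bounds. If $|\hat v-v|\le\Delta<v/2$, then $\hat v^{-1/2}\le\sqrt{2/v}$ and $|\hat v^{-1/2}-v^{-1/2}|\le\Delta v^{-3/2}$.

*Step 5: Part iv.* The vector $\hat E_{OS}[F]$ lies in the range of $\hat E_{OS}[FF']$. Expanding the quadratic form therefore gives
$$\mathcal D+\rho=\hat E_{OS}[(1-\hat R_\tau)^2]=\hat E_{OS}[s_\tau^2(\hat u'y_\tau)^2].$$
Consider $a_\tau=1_{\mathcal G}s_\tau^2[(\hat u'y_\tau)^2-\hat u'\Gamma_\tau\hat u]$. Its conditional moments of order $p/2$ are bounded, and $|E_{\tau-\ell}a_\tau|\le C\delta$ for $\tau\ge T+\ell$. We may assume $\ell\le T_{OS}$. The earlier test dates contribute at most $C\ell/T_{OS}$ to $E|\hat E_{OS}a_\tau|$, so the proof of Lemma 1 gives
$$E|\hat E_{OS}a_\tau|\le C\delta+C(\ell/T_{OS})^\alpha .$$
Finally, (22) with $\Gamma=\Gamma_\tau$ gives $s_\tau^2\hat u'\Gamma_\tau\hat u=(1-\mathcal E_\tau^*)^2+\mathcal V_\tau^*+O(\Xi+1/T)$ on $\mathcal G$. □

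## G Verification of the Examples

We return to the original units. We use Lemma B.26 of Bai and Silverstein (2010) in the following form. If $r\ge2$ and $\epsilon$ has independent standardized coordinates with bounded moments of order $2r$, then
$$E|\epsilon'A\epsilon-\operatorname{tr}A|^r\le C(\operatorname{tr}AA')^{r/2}.\tag{23}$$

**Example 1.** Use the filtration generated by the factors, with $\Omega=I$, $s_t=1$, and the true moments as forecasts. The factors are a bounded linear image of
$$F^0=X'\Sigma_NXb+X'\Sigma_N^{1/2}\varepsilon,\qquad b=\Psi^{1/2}\tilde F .$$
It suffices to treat $F^0$. Rosenthal's inequality gives $E|u'Xv|^6\le C$ for unit vectors $u,v$. Diagonalizing $\Sigma_N$ and using $\operatorname{tr}\Sigma_N=1$ then gives $E|v'F^0|^3\le C$. Minkowski's inequality gives $E|F^0|^3\le CT^{3/2}$.

A fourth-moment expansion gives $E|X'\Sigma_NXb|^2\le C(1+P^*\operatorname{tr}\Sigma_N^2)=o(T)$. So the first term of $F^0$ changes normalized quadratic forms by $o(1)$ in $L^1$, uniformly over $\|A\|\le1$. Given $\varepsilon$, the second term has independent coordinates with variance $\varepsilon'\Sigma_N\varepsilon$ and bounded kurtosis. By (23), its normalized quadratic form is $\varepsilon'\Sigma_N\varepsilon\operatorname{tr}A/T+O(T^{-1/2})$ in $L^2$. Since $\operatorname{Var}(\varepsilon'\Sigma_N\varepsilon)\le C\operatorname{tr}\Sigma_N^2$, Assumption 2(b) holds with $r=2$ and $\delta\to0$.

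**Example 2.** Let $\mathcal F_t$ contain all characteristics and shocks up to $t$, and let $\mathcal H_t=\mathcal F_{t-\ell}$. The conditional law of $F_t$ given $\mathcal H_t$ is its law in Example 1. The Hanson–Wright inequality and a net of the unit sphere give, with probability at least $1-e^{-T}$,
$$\|S_t\|\le C\big(1+\sqrt{(P^*+T)\|\Sigma_N\|}\big)\le C' .$$
Replace $S_t$ with zero when this fails. By the third-moment bound, $\delta$ increases by at most $Ce^{-T/3}$. With $\|S_{t-1}\|\le C'$, Assumption 2(a) holds conditionally on $\mathcal F_{t-1}$.

**Example 3.** Here $\tilde\Sigma_t=\Omega^{-1}\Psi$ has eigenvalues $\min\{\operatorname{eig}_i(\Psi),1\}$, and $\Omega^{-1}+\tilde\Sigma_t\succeq I$. This gives parts (a) and (c) of Assumption 2. The squared Frobenius norm of $\tilde\Sigma_t^{1/2}A\tilde\Sigma_t^{1/2}$ is at most $CT$. So (23) with $r=3$ gives part (b), as the cross term with $\tilde\mu_t$ is bounded in $L^3$.

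**Example 4.** Take $\Omega=I$, $s_t=1$, and $\mathcal H_t=\mathcal F_{t-\ell}$. The cap on the variances gives part (a). Two solutions of the variance recursion with the same shocks approach each other in $L^1$ by the factor $a+b$ per period. For $\ell=\lceil C\log T\rceil$, each $E_{t-\ell}\sigma_{i,t}^2$ is therefore within $1/T$ of its stationary value. Given $\mathcal F_{t-\ell}$, the variables $\sigma_{i,t}\epsilon_{i,t}$ are independent and centered. So (23) gives part (b), with the stationary moments as forecasts.

## H Remaining Proofs

**Proof of Proposition 3.** Take $z=1$ throughout.

For the bound in $J$, use lag one and $P=T$, and let $F_1,\dots,F_T$ be i.i.d. $N(0,I)$. Let $\Pi$ project onto the first $J-2$ coordinates, and write $\Pi\hat\lambda=R\theta$ with $R\ge0$ and $|\theta|=1$. In two economies, draw later returns from $N(m,I-mm')$ with $m=\pm\theta/2$. Then $B_t=I$ at all dates, so the dimension is $J$. The expected returns are $\pm R/2$.

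The forecast path is a function of $m$, and $(R,\theta)$ has the same law as $(R,-\theta)$. By the triangle inequality, the errors of $\phi$ in the two economies sum to at least $E\min(1,R)$. This equals $ER$, because $|\hat\lambda|\le1$. Rotation invariance gives $ER\ge\kappa\sqrt{J/T}\,E|\hat\lambda|$.

Let $\bar F$ and $\hat B$ be the sample mean and second moment. Then $|\hat\lambda|\ge|\bar F|/(1+\|\hat B\|)$. Since $T|\bar F|^2\sim\chi^2_T$ and $E\|\hat B\|\le C$, we get $E|\hat\lambda|\ge\kappa$.

For the bound in $\ell$, let $P=1$ and $\mathcal H_t=\mathcal F_{t-\ell}$. Let the training returns be fair signs that are constant on blocks of length $\ell$ and independent across blocks. Let later returns be independent signs with mean $1/2$. The forecasts are deterministic, and the expected return is $\bar F/4$. This variable is symmetric, and Khintchine's inequality gives $E|\bar F|\ge\kappa\sqrt{\ell/T}$. □

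**Proof of Corollary 4.** With constant forecasts, (1) reduces to the stated equation, and (2) gives $\lambda^*=\lambda(Z^*)$. Put $d=\operatorname{tr}[\Sigma^2(Z^*I+\Sigma)^{-2}]/T$. Then (3) gives $G_t(\Sigma)=d/(1-d)$, and implicit differentiation gives $dZ^*/dz=1/(1-d)$. This proves the formulas. In Example 1, the bound $|\hat\lambda|^2\le1/z$ and Assumption 2(a) make the errors uniformly integrable.

It remains to evaluate $\rho\in[0,1]$. Both $\rho$ and $\mathcal E(0)=\mu'B^{-1}\mu$ are invariant under invertible linear maps of the factors. So we may take $F=UF^0$ with $UU'=I$, which gives $I\preceq B\preceq KI$. Treat the test window as a training sample, and write $T,c$ for $T_{OS},c_{OS}$.

Let $\rho(z)$ be the minimum that defines $\rho$, with the penalty $z|\lambda|^2$ added. For fixed $z>0$, (21) gives
$$\rho(z)=\frac z{Z^*}\big(1-\mathcal E(Z^*)\big)+o_P(1).$$
All but one of the eigenvalues of $\Sigma$ are at least one, so
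$$\frac{P-1}{T(1+Z^*)}\le1-\frac z{Z^*}\le\frac PT .$$
If $c\ge1$, these relations give $0\le\rho\le\rho(z)\le\sqrt z+o_P(1)$, and we let $z\downarrow0$.

If $c<1$, they give $\rho(z)=(1-c)(1-\mathcal E(0))+O(z)+o_P(1)$. Let $\hat B$ be the sample second moment. The unpenalized minimizer satisfies $\lambda'\hat B\lambda\le1$, so
$$0\le\rho(z)-\rho\le z/\operatorname{eig}_P(\hat B).$$
It thus suffices to bound $\operatorname{eig}_P(\hat B)$ below with probability tending to one.

Fix a small $\theta>0$. For $t\le P-\theta T$, consider the squared distance from $F_t/\sqrt T$ to the span of its predecessors. It is a quadratic form with conditional mean at least $\theta$. By Assumption 2(b), it exceeds $\theta/2$ for at least $P-2\theta T$ of these dates, with probability tending to one.

The Gram matrix of the selected vectors then has determinant at least $(\theta/2)^T$. Its trace is at most $(K+1)T$ with probability tending to one. Hence the number of its eigenvalues below $\kappa<1$ is at most
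$$T\,\frac{K+1+\log(2/\theta)}{\log(1/\kappa)},$$
which is at most $\theta T$ for small $\kappa$. So $T^{-1}\sum_{t\le P}F_tF_t'$ has at most $3\theta T$ eigenvalues below $\kappa$.

Let $\Pi$ project onto its other eigenvectors. Condition on $\mathcal F_P$ and apply Lemma 2 to the last $T-P$ observations, with $\theta$ so small that $3\theta T\le\epsilon^2(T-P)$. A unit vector with $|\Pi v|>\epsilon$ has $v'\hat Bv\ge\kappa\epsilon^2$. By the lemma, every other unit vector has $v'\hat Bv\ge\epsilon(1-P/T)$. □

**Proof of Proposition 5.** Here $Z_t^*=z+\sigma_t^2\xi$, where $\xi=\operatorname{tr}(\Psi Q^*)/T$. The Sherman–Morrison formula gives $\lambda^*=bQ^*\mu/(1+A)$, and hence the mean. Equation (3) reads
$$G_t(\Psi)=h\,\sigma_t^2Z_t^{*-2}\big(1+\overline{G\sigma^2}\big).$$
Since $G_t\ge0$, it follows that $d<1$ and $1+\overline{G\sigma^2}=1/(1-d)$. Substitution in (4) gives (6).

(a) Put $\psi(a)=a\xi=\operatorname{tr}[a\Psi(I+a\Psi)^{-1}]/T$, which increases strictly with $a$. The definitions of $a$ and $b$ give
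$$\frac1T\sum_t\frac{\sigma_t^2}{az+\sigma_t^2\psi(a)}=1,\qquad zb=1-\psi(a).$$
Each summand is strictly concave in $\sigma_t^2$ and strictly decreasing in $a$. By Jensen's inequality, non-constant volatility makes $a$ strictly smaller than under the constant variance $\overline{\sigma^2}$. It therefore makes $b$ strictly larger and $Q^*$ weakly larger. So $A$ and $\mathcal E^*$ increase strictly.

(b) Since $\operatorname{rank}\Psi>T$, there is a unique $a_1$ with $\psi(a_1)=1$, and $a<a_1$. Hence $\xi\ge1/a_1$, and $b$ stays bounded as $z\downarrow0$. It follows that $\psi(a)\to1$, $a\to a_1$, and $\xi\to1/a_1$. Then
$$b\to\frac{a_1}{\sigma_H^2},\qquad\overline{\sigma^2/Z^{*2}}\to\frac{a_1^2}{\sigma_H^2},\qquad d\to\frac1T\operatorname{tr}\big[a_1^2\Psi^2(I+a_1\Psi)^{-2}\big]<1 .$$
The number $a_1$ does not depend on the volatility path. So the limits of (6) depend on the training variances only through $\sigma_H^2$. □
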